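\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{On the effect of boundary conditions and geometry on the scalability of Schwarz methods for Stokes flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the Laplace equation, one-level Schwarz methods are scalable when every subdomain touches a Dirichlet boundary. We show that this principle fails for incompressible flow, and we find the condition that replaces it. We study the Stokes velocity, at the continuous level, on arbitrary Lipschitz domains made of unit cubes, with any mixture of Dirichlet, Neumann and Robin conditions. A one-level method converging at a uniform geometric rate exists if and only if the first Stokes eigenvalue stays away from zero and, away from its Neumann and Robin boundary, the domain consists of tree-like dead ends of bounded width. The necessity holds for all transmission conditions, also under Krylov acceleration. The sufficiency holds for the damped parallel Schwarz method with large enough subdomains of fixed size. For Dirichlet conditions and any overlapping decomposition into simply connected subdomains of fixed size, this method is scalable if and only if the filling radius $R$ of the domain is bounded. If moreover all points are close to a wall, its contraction factor satisfies $cR^{-8}\le 1-\rho\le CR^{-2}\log^2R$, and both bounds are attained up to constants. The same sharp bounds hold for the first Maxwell eigenvalue of simply connected domains in our class.
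\end{abstract}

\section{Introduction}

We study the weak scalability\footnote{A method is weakly scalable on a family of domains, decomposed into subdomains of fixed size, if its contraction factor is bounded by a constant smaller than one on the whole family.} of one-level Schwarz methods for the Stokes problem
\begin{equation}\label{eq:P}
-\Delta u+\nabla p=f,\quad \dv u=0\ \text{ in }\Omega,\qquad \mathcal B(u,p)=0\ \text{ on }\partial\Omega .
\end{equation}
The domain $\Omega\subset\mathbb R^3$ is connected and Lipschitz, and is the interior of a finite union of unit cubes centred at points of $\mathbb Z^3$. Its size, shape and topology are otherwise arbitrary. On each boundary face, with outer normal $\nu$, the operator $\mathcal B$ is one of
\begin{align*}
\text{Dirichlet:}\quad&\mathcal B(u,p)=u,\\
\text{Neumann:}\quad&\mathcal B(u,p)=\partial_\nu u-p\nu,\\
\text{Robin:}\quad&\mathcal B(u,p)=qu+\partial_\nu u-p\nu .
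\end{align*}
The parameter $q>0$ is fixed, and at least one face is not of Neumann type. We call the Neumann and Robin faces \emph{open}, because fluid can cross them.

Computations for solvation models \cite{CMS} revealed that a Schwarz method may need no coarse space if the domain grows by adding subdomains of fixed size. For scalar equations this was proved for chains in \cite{CG,CCGV}, and more general unions of balls were studied in \cite{CHS,RS}. Ciaramella and Mechelli \cite{CM} asked how the effect depends on the external conditions. For the Laplace equation on a strip, they found that the parallel Schwarz method (PSM) and the optimized Schwarz method (OSM) are scalable unless both sides are of Neumann type, and that Dirichlet conditions give the best bound. There are related results for fracture networks \cite{BV} and for time-harmonic waveguides \cite{BDKP,DTT}. For the Stokes problem, the Schwarz method was introduced in variational form by Lions \cite{Lions}, and one-level preconditioners are observed to deteriorate as subdomains are added; see, e.g., \cite{CP}. We are not aware of an earlier scalability criterion for \eqref{eq:P}.

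Our aim is to decide on which domains, and for which external conditions, \eqref{eq:P} can be solved without a coarse space. Theorem~\ref{thm:main} shows that this is possible exactly when the first Stokes eigenvalue is bounded below and a certain \emph{width} $w$ is bounded above. The second condition says that, away from the open faces, $\Omega$ consists of tree-like dead ends. In particular, between two Dirichlet plates no one-level method is scalable, while changing one plate to a Neumann or Robin condition restores scalability. For Dirichlet conditions, Theorem~\ref{thm:dir} treats every decomposition into simply connected subdomains of fixed size. It bounds the contraction factor from both sides by the \emph{filling radius} $R$, the least number such that every loop in $\Omega$ bounds within distance $R$ of itself. The size of $\Omega$ does not appear in these bounds, nor does the inf-sup constant, which degenerates already in a straight channel \cite{CO}.

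Let us define the methods. Two cubes are adjacent if they share a face. We denote by $\dist$ the resulting graph distance in $\Omega$, and by $B(x,r)$ its closed balls. The \emph{patch} of a cube corner is the set of cubes of $\Omega$ containing that corner. Subdomains $\Omega_1,\dots,\Omega_N$ are interiors of face-connected unions of cubes of $\Omega$. They form an \emph{$(H,m)$-decomposition} if their diameters are at most $H$, every patch lies in a subdomain, and no cube lies in more than $m$ subdomains. Let $W$ be the space of fields in $H^1(\Omega)^3$ that vanish on the Dirichlet faces, and let $\Gamma_{\rm R}$ be the union of the Robin faces. We set
\[
V=\{v\in W:\dv v=0\},\quad V_j=\{v\in V:v=0\text{ outside }\Omega_j\},\quad
a(u,v)=\int_\Omega\nabla u:\nabla v+q\int_{\Gamma_{\rm R}}u\cdot v .
\]
For $f\in W'$, the velocity $u\in V$ solves $a(u,v)=f(v)$ for all $v\in V$. The (damped) PSM starts from $u^0=0$ and computes
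\begin{equation}\label{eq:PSM}
u_j^n\in u^{n-1}+V_j,\quad a(u_j^n,v)=f(v)\ \ \forall v\in V_j,\qquad
u^n=u^{n-1}+\frac1m\sum_j(u_j^n-u^{n-1}).
\end{equation}
Thus $u^n_j$ solves a Stokes problem in $\Omega_j$ with Dirichlet transmission conditions. The contraction factor $\rho$ is the norm of the error propagator on $(V,\|\cdot\|_a)$.

Our negative results apply to a much larger class. We say that $f$ is supported in a set $A$ of cubes if $f(v)=0$ whenever $v$ vanishes on $A$. A \emph{one-level method of range $H\ge1$} is any rule producing cubewise $H^1$ velocities $u^0=0,u^1,u^2,\dots$ such that, if $f$ is supported in $A$, then $u^n$ vanishes on the cubes at distance greater than $nH$ from $A$. The iterates need not be divergence free. This covers the PSM, the OSM with arbitrary linear transmission conditions between neighbours, and their relaxed and Krylov accelerated versions. We call such a method scalable if
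\begin{equation}\label{eq:scal}
\|u-u^n\|_{H^1}\le K\varrho^{\,n}\|f\|_{W'}\qquad\text{for all }f\in W',\ n\ge0,
\end{equation}
with $H$, $K\ge1$ and $\varrho<1$ independent of the domain. The norm on the left is taken cube by cube. Note that all our statements concern the velocity and exact subdomain solves.

In Section~\ref{sec:flows} we reduce the problem to flows on a graph and relate these to $w$ and $R$. Convergence and scalability are analyzed in Section~\ref{sec:conv}. Section~\ref{sec:ex} contains two examples which show that our bounds are sharp. Unless stated otherwise, $c$ and $C$ are positive constants depending at most on $q$.

\section{Discrete flows for mixed external conditions}\label{sec:flows}

We identify cubes with their centres. Consider the graph whose vertices are the cubes of $\Omega$ and one extra vertex $\infty$. Every interior face gives an edge between two cubes, and every open face gives an edge between a cube and $\infty$. Distances never use $\infty$, and the distance between two objects (edges, paths, squares) is the least distance between their cubes. A ball of radius $r\ge1$ contains at most $Cr^3$ cubes. Hence, for every edge $e$,
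\begin{equation}\label{eq:sum}
\sum_{e'}\exp(-\kappa\dist(e,e'))\le C\kappa^{-3},\qquad 0<\kappa\le1 .
\end{equation}
A \emph{chain} is a real combination $z=\sum_e z(e)e$ of oriented edges, with Euclidean norm $\|z\|$ and $\ell^1$ norm $\|z\|_1$. For an edge from $e^-$ to $e^+$ we put $\partial e=e^+-e^-$ and $\nabla g(e)=g(e^+)-g(e^-)$. The space $Z$ of \emph{cycles} is the kernel of $\partial$, and its orthogonal complement consists of the gradients.

For $u\in W$, let $\Phi u(e)$ be the flux of $u$ through the face corresponding to $e$. Let $\eta$ be a radial mollifier of radius $1/8$, and $\eta_x=\eta(\cdot-x)$. Let $b_e$ be the convolution of $\eta$ with the unit current along the segment joining the centres of the two cubes on either side of that face, restricted to $\Omega$. Finally, let $Lz=\sum_ez(e)b_e$.

\begin{lemma}[Reduction to fluxes]\label{lem:flux}
We have $\|\Phi u\|\le C\|u\|_{H^1}$, $\|Lz\|_{H^1}\le C\|z\|$, $\Phi L=I$, $\Phi V\subset Z$ and $LZ\subset V$. Every $u\in V$ can be written as
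\[
u=L\Phi u+\sum_\xi u_\xi,\qquad \sum_\xi\|u_\xi\|_{H^1}^2\le C\|u\|_{H^1}^2,
\]
where $\xi$ runs over the corners and $u_\xi\in V$ vanishes outside the patch of $\xi$.
\end{lemma}

\begin{proof}
The field $b_e$ has unit flux through its own face and vanishes on all other faces. Moreover, $\dv b_e=\eta_{e^-}-\eta_{e^+}$ in $\Omega$, with $\eta_\infty=0$. Together with the trace and divergence theorems on a cube, this gives the first assertions.

Let $\varphi_\xi$ be the trilinear nodal functions and put $v_\xi=(I-L\Phi)(\varphi_\xi u)$. This field is supported in the patch of $\xi$ and has zero flux through every face. Hence $\dv v_\xi$ has zero mean on each cube. Let $\mathcal D$ be a fixed bounded linear right inverse of $\dv:H_0^1\to L^2_0$ on the unit cube \cite{Bog}, applied cube by cube. Then $u_\xi=v_\xi-\mathcal D\dv v_\xi$ belongs to $V$, and its norm is bounded by $C$ times the $H^1$ norm of $u$ on the patch. Since $\sum_\xi v_\xi=u-L\Phi u$ is divergence free, we get $\sum_\xi u_\xi=u-L\Phi u$.
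\end{proof}

We now define the two geometric quantities. Let $O$ be the set of cubes having an open face. If there is none, let $O=\{o\}$ for an arbitrary cube $o$. The \emph{level} of a cube is $d(x)=\dist(x,O)$. A \emph{section} at level $k$ is the set of cubes of level $k$ in one connected component of $\{d\ge k\}$. The \emph{width} is
\[
w=\text{the least integer $\ge1$ such that all sections at levels $k\ge w$ have diameter at most $w$.}
\]
For $O=\{o\}$, the sections form the layering partition of \cite{CD}. In that case, $w$ is bounded on a family exactly when the graphs are uniformly quasi-isometric to trees; see \cite{BS}.

Suppose next that there are no open faces. Let $X$ be the complex formed by all cells of the lattice $\mathbb Z^3$ whose vertices are cubes of $\Omega$. It is a deformation retract of $\Omega$. A \emph{filling} of a cycle $z$ is a real combination $\beta$ of squares of $X$ with $\partial\beta=z$. The \emph{filling radius} $R$ is the least integer $\ge2$ such that every closed path has a filling whose cubes are all within distance $R$ of the path. This is a homological version of the fill radius of \cite{GL}. Finally, let $\lambda$ be the largest number in $(0,1]$ such that every cycle has a filling with
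\[
\lambda\|\beta\|^2\le\|z\|^2 .
\]
If some cycle has no filling, we put $R=\infty$ and $\lambda=0$.

The first step is to show that a large width forces long-range interactions. The loop in the following proof is the one used in \cite[Section 10]{GL} and \cite[Section 3]{BS}. We place on it a pump $\omega$ which, seen from any point of the loop, looks like a pressure gradient.

\begin{lemma}[Obstructions due to the width]\label{lem:pump}
{\rm(a)} Let $\Pi$ be a linear, not necessarily orthogonal, projection of the chains onto $Z$. If its entries satisfy $|\Pi(e',e)|\le K\exp(-\kappa\dist(e,e'))$ with $K\ge1$ and $0<\kappa\le1$, then $w\le C\kappa^{-1}\log(2K/\kappa)$.

{\rm(b)} If there are no open faces, then $w\le6R+17$.
\end{lemma}

\begin{proof}
We may assume $w\ge6$. By minimality of $w$, a section at some level $k\ge w-1$ contains cubes $x,y$ with $\dist(x,y)\ge w$. Let $z$ be the closed path that goes from $O$ to $x$ along a shortest path, from $x$ to $y$ along a simple path in $\{d\ge k\}$, and from $y$ to $O$ along a shortest path. It is closed through $\infty$ if there are open faces. Note that $|z(e)|\le3$.

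Put $r=\lfloor w/6\rfloor$, so that $k-r\ge1$. Let $g$ be the indicator function of $\{d\ge k-r\}$, with $g(\infty)=0$. Then $\nabla g$ is the sum of the edges going from level $k-r-1$ to level $k-r$. Write $\nabla g=\omega+\omega'$, where $\omega$ collects the edges with $\dist(e^+,x)<w/2$. The path $z$ crosses these edges once upwards, with $e^+$ at distance $r$ from $x$, and once downwards, with $e^+$ at distance $r$ from $y$. Hence
\begin{equation}\label{eq:pump}
\langle\omega,z\rangle=1,\qquad\text{while}\qquad\langle\omega,\zeta\rangle=-\langle\omega',\zeta\rangle\quad\forall\zeta\in Z .
\end{equation}
We claim that every cube $x'$ of the path is at distance at least $r$ either from all heads $e^+$ of $\omega$, or from all heads of $\omega'$. This is clear if $|d(x')-(k-r)|\ge r$. Otherwise $x'$ lies on one of the two shortest paths, within distance $2r$ of $x$ or of $y$. Then the heads of $\omega'$, respectively of $\omega$, are at distance at least $w/2-2r\ge r$ from $x'$.

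(a) For an edge $e$ of $z$, let $t(e)$ be the larger of its distances to $\omega$ and to $\omega'$. The claim gives $t(e)\ge r-2$. By \eqref{eq:pump} we can evaluate $\langle\omega,\Pi e\rangle$ using either $\omega$ or $\omega'$, so \eqref{eq:sum} yields
\[
|\langle\omega,\Pi e\rangle|\le CK\kappa^{-3}\exp(-\kappa t(e)/2)\le CK\kappa^{-3}\exp(-\kappa r/4)\exp(-\kappa\dist(e,\omega)/4).
\]
Since $\Pi z=z$ and $\omega$ has at most $Cw^3$ edges,
\[
1=\sum_ez(e)\langle\omega,\Pi e\rangle\le CK\kappa^{-6}w^3\exp(-\kappa w/24)\le CK\kappa^{-9}\exp(-\kappa w/48).
\]
Taking logarithms proves (a).

(b) Suppose that $r>R+2$, and take a filling of $z$ within distance $R$. Each of its squares $\sigma$ lies in a ball of radius $R+2$ around a cube of the path. By the claim, $\sigma$ contains no edge of $\omega$ or no edge of $\omega'$. In both cases $\langle\omega,\partial\sigma\rangle=0$, which contradicts $\langle\omega,z\rangle=1$. Hence $w\le6r+5\le6R+17$.
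\end{proof}

Conversely, a small width allows us to cut every cycle into local ones.

\begin{lemma}[Cutting cycles]\label{lem:cut}
Let $M=1$ if there are no open faces, and $M=w$ otherwise. Every cycle can be written as $z=\sum_xz_x$, with cycles $z_x$ whose cubes lie in $B(x,4w)$, in such a way that, for every set $A$ of cubes,
\begin{equation}\label{eq:cut}
\sum_{x\in A}\|z_x\|_1\le CM\sum_{\dist(e,A)\le4w}|z(e)| .
\end{equation}
\end{lemma}

\begin{proof}
Fix $s\in\{w,\dots,2w-1\}$ and consider the sections at the levels $s,s+w,s+2w,\dots$. For such a section $\Sigma$, at level $k$, let $U_\Sigma$ be its component of $\{d\ge k\}$ and choose $x_\Sigma\in\Sigma$. Call \emph{cut edges} of $\Sigma$ the edges going from level $k-1$ into $\Sigma$. These are the only edges connecting $U_\Sigma$ to its complement, so the sum of $z(e)$ over them is zero. Join the head of each cut edge $e$ to $x_\Sigma$ by a path $\pi_e$ of length at most $w$. With sums over the cut edges of $\Sigma$, the chain $y_\Sigma=\sum z(e)\pi_e$ then satisfies
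\[
\partial y_\Sigma=-\sum z(e)e^+ .
\]
Let $E_\Sigma$ be the set of edges whose endpoint of lowest level lies in $U_\Sigma\cap\{d<k+w\}$. Let $\Sigma'$ run over the sections at level $k+w$ contained in $U_\Sigma$. Since $\partial z=0$, we have $\partial(z|_{E_\Sigma})=\partial y_\Sigma-\sum_{\Sigma'}\partial y_{\Sigma'}$. Therefore
\[
z_\Sigma=z|_{E_\Sigma}-y_\Sigma+\sum_{\Sigma'}y_{\Sigma'}
\]
is a cycle. Every cube of $U_\Sigma$ of level at most $k+w$ is within distance $w$ of $\Sigma$, so $z_\Sigma$ lies in $B(x_\Sigma,3w)$. We assign it to the cube $x_\Sigma$.

The remainder $z_*=z-\sum_\Sigma z_\Sigma$ is a cycle. It is the restriction of $z$ to the edges having a cube of level less than $s$, plus the chains $y_\Sigma$ of the sections at level $s$. Thus it lies within distance $3w$ of $O$. If there are no open faces, we assign it to $o$. Otherwise, we join each cube $x$ of $z_*$ to $\infty$ by a path $\pi_x$ of length at most $3w+1$, put $\pi_\infty=0$, and use $\partial z_*=0$ to write
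\[
z_*=\sum_ez_*(e)\,(e+\pi_{e^+}-\pi_{e^-}).
\]
Each term is a cycle of $\ell^1$ norm at most $9w|z_*(e)|$. We assign it to a cube of $e$; it lies within distance $4w$ of this cube.

Let $z_x^s$ be the sum of the cycles assigned to $x$. The sets $E_\Sigma$ are disjoint and every $y_\Sigma$ is used twice. Consequently,
\[
\sum_{x\in A}\|z^s_x\|_1\le CM\sum_{\dist(e,A)\le4w}\bigl(1+w\chi_s(e)\bigr)|z(e)|,
\]
where $\chi_s$ is the indicator function of the cut edges. An edge is a cut edge for at most one of the $w$ values of $s$. Hence the averages $z_x=w^{-1}\sum_sz_x^s$ satisfy \eqref{eq:cut}.
\end{proof}

The next lemma uses that $X$ lies in three-dimensional space. Part (a) is the tree--cotree gauge of computational electromagnetism \cite{AR}, and part (b) is the usual rounding by level sets. In this lemma, fillings may use all squares of the box.

\begin{lemma}[Fillings in three dimensions]\label{lem:fill}
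Let $z$ be a cycle and $Y$ a set of squares in a lattice box of side $\ell$.

{\rm(a)} If $z$ has a filling supported in $Y$, then it has such a filling with $\max|\beta|\le2\ell\|z\|_1$.

{\rm(b)} If $z$ has integer coefficients and has a filling $\beta$ with $\sum_{\sigma\notin Y}|\beta(\sigma)|<1$, then it has a filling supported in $Y$.
\end{lemma}

\begin{proof}
Sweeping $z$ onto a face of the box, and then onto an edge of this face, gives a filling $\beta_0$ with $\|\beta_0\|_1\le2\ell\|z\|_1$. It has integer coefficients if $z$ does. Consider the dual graph, whose nodes are the three-dimensional cells of the box and its exterior, and whose arcs are the squares. Since the box is contractible, the fillings of $z$ are exactly the chains $\beta_0+\nabla\phi$, where $\phi$ is a function on the nodes.

(a) Let $\beta_1$ be a filling supported in $Y$. Take a maximal forest among the arcs outside $Y$ and extend it to a spanning tree. Choose $\phi$ so that $\beta=\beta_0+\nabla\phi$ vanishes on the tree. The gradient $\beta-\beta_1$ vanishes on the forest, hence on all arcs outside $Y$. Thus $\beta$ is supported in $Y$. For an arc $\sigma$ outside the tree, $\beta(\sigma)$ equals the circulation of $\beta_0$ around the simple loop formed by $\sigma$ and the tree. Hence $|\beta(\sigma)|\le\|\beta_0\|_1$.

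(b) Write $\beta=\beta_0+\nabla\phi$. For $t\in[0,1]$, the chain $\beta^t=\beta_0+\nabla\lfloor\phi+t\rfloor$ is an integer filling. The number $\beta^t(\sigma)$ equals $\lfloor\beta(\sigma)\rfloor$ or $\lceil\beta(\sigma)\rceil$, and its mean over $t$ is $\beta(\sigma)$. It follows that $\int_0^1|\beta^t(\sigma)|\,dt=|\beta(\sigma)|$. So for some $t$ the integer $\sum_{\sigma\notin Y}|\beta^t(\sigma)|$ is smaller than one.
\end{proof}

We can now compare $\lambda$ with $R$. The closest results known to us are the Cheeger-type inequality for $1$-forms in \cite{BC}, whose constant depends on the diameter, and \cite{Dub}, which relates a spectral gap on the cycles of a Cayley complex to exponential growth of the group.

\begin{theorem}[Cost of fillings]\label{thm:gap}
If there are no open faces and $R<\infty$, then
\[
cR^{-8}\le\lambda\le CR^{-2}\log^2R .
\]
\end{theorem}

\begin{proof}
For the lower bound, split a cycle $z$ as in Lemma~\ref{lem:cut}, and recall that $w\le CR$ by Lemma~\ref{lem:pump}(b). Each $z_x$ is a combination of closed paths in $B(x,4w)$, so it has a filling in $B(x,4w+R)$. By Lemma~\ref{lem:fill}(a), it has a filling $\beta_x$ in the same ball with $\max|\beta_x|\le CR\|z_x\|_1$. By \eqref{eq:cut}, the filling $\beta=\sum_x\beta_x$ of $z$ satisfies
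\[
|\beta(\sigma)|\le CR\sum_{\dist(e,\sigma)\le CR}|z(e)| .
\]
This sum has at most $CR^3$ terms, and each edge occurs for at most $CR^3$ squares. The Cauchy--Schwarz inequality gives $\|\beta\|^2\le CR^8\|z\|^2$.

For the upper bound we use polynomial approximation, as in \cite{DMS}. Let $\partial$ act on the squares of $X$, and put $T=\partial\partial^{\top}$ and $\kappa=\sqrt\lambda$. The matrix $T$ vanishes on $Z^\perp$, and its spectrum on $Z$ lies in $[\lambda,16]$. Let $\Pi$ be the orthogonal projection onto $Z$ and let $F=\partial^\top T^{+}$, where $T^+$ is the pseudoinverse. Then $Fz$ is a filling of $z$ for all $z\in Z$. The scaled Chebyshev polynomial $\tau_n$ of degree $n$ satisfies $\tau_n(0)=1$ and $|\tau_n|\le2\exp(-n\kappa/2)$ on $[\lambda,16]$. With $g_n(t)=(1-\tau_n(t))/t$ we obtain
\[
\|\Pi-Tg_n(T)\|\le2\exp(-n\kappa/2),\qquad\|F-\partial^\top g_n(T)\|\le2\kappa^{-1}\exp(-n\kappa/2).
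\]
The entries of both approximations vanish at distances greater than $2n$. Hence
\[
|\Pi(e',e)|\le C\exp(-\kappa\dist(e,e')/4),\qquad|F(\sigma,e)|\le C\kappa^{-1}\exp(-\kappa\dist(e,\sigma)/4).
\]
Lemma~\ref{lem:pump}(a) gives $w\le Cr_0$, where $r_0=\kappa^{-1}\log(2/\kappa)$.

Now let $\zeta$ be a simple closed path in a ball of radius $4w$. It has at most $Cw^3\le C\kappa^{-6}$ edges, and so
\[
\sum_{\dist(\sigma,\zeta)\ge r}|F\zeta(\sigma)|\le C\kappa^{-10}\exp(-\kappa r/8)<1
\]
for $r=C_1r_0$, with $C_1$ a large absolute constant. We apply Lemma~\ref{lem:fill}(b) in a box containing $X$, with $Y$ the set of squares of $X$ at distance less than $r$ from $\zeta$. It shows that $\zeta$ has a filling in $X$ within distance $r+2$.

By Lemma~\ref{lem:cut}, an arbitrary closed path is a combination of such paths $\zeta$. They all lie within distance $8w$ of it, because \eqref{eq:cut} forces $z_x=0$ if $x$ is farther than $4w$ from the path. Therefore $R\le C\kappa^{-1}\log(2/\kappa)$. If $\kappa\ge1/R$, this gives $\kappa\le CR^{-1}\log R$. If $\kappa<1/R$, the same bound is obvious.
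\end{proof}

\section{Convergence and scalability}\label{sec:conv}

Let $\mu_1=\min_{v\in V\setminus\{0\}}\|v\|_a^2/\|v\|_{L^2}^2$ be the first Stokes eigenvalue, and $\mu=\min\{1,\mu_1\}$. Then
\begin{equation}\label{eq:mu}
c\|v\|_a^2\le\|v\|_{H^1}^2\le2\mu^{-1}\|v\|_a^2\qquad\forall v\in V .
\end{equation}
By local Friedrichs inequalities, $\mu$ is bounded below if every cube is within a fixed distance of a Dirichlet or Robin face. This is the situation of the scalable cases in \cite{CM}.

The error propagator of \eqref{eq:PSM} is $I-P/m$, where $P$ is the sum of the $a$-orthogonal projections onto the spaces $V_j$. Since $0\le P\le m$, we have $1-\rho=\gamma/m$, where $\gamma$ is the bottom of the spectrum of $P$. By Lions' lemma and its converse \cite{Lions,TW}, $\gamma^{-1}$ is the least constant such that every $u\in V$ has a decomposition
\begin{equation}\label{eq:lions}
u=\sum_ju_j,\quad u_j\in V_j,\qquad\sum_j\|u_j\|_a^2\le\gamma^{-1}\|u\|_a^2 .
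\end{equation}
We are ready for the main result.

\begin{theorem}[Scalability for mixed external conditions]\label{thm:main}
For any family of domains and external conditions as in \eqref{eq:P}, the following are equivalent.
\begin{itemize}
\item[\rm(i)] There are $(H,m)$-decompositions, with $H$ and $m$ fixed, for which the PSM has $\sup\rho<1$.
\item[\rm(ii)] Some one-level method is scalable in the sense of \eqref{eq:scal}.
\item[\rm(iii)] $\inf\mu>0$ and $\sup w<\infty$.
\end{itemize}
More precisely, if a one-level method of range $H$ satisfies \eqref{eq:scal}, then
\begin{equation}\label{eq:nec}
\mu\ge\frac1K,\qquad w\le C\,\frac{H}{1-\varrho}\,\log\frac{2KH}{1-\varrho}.
\end{equation}
If every ball of radius $4w$ lies in a subdomain of an $(H,m)$-decomposition, then the PSM satisfies
\begin{equation}\label{eq:suf}
1-\rho\ge c\,\mu\,m^{-1}w^{-11}.
\end{equation}
\end{theorem}

\begin{proof}
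(i)$\Rightarrow$(ii). Every subdomain has a Dirichlet face, a Robin face or an artificial boundary face. Up to translation there are finitely many configurations, so $\|v\|_{L^2}\le C(H)\|v\|_a$ on $V_j$. Then \eqref{eq:lions} gives $\|u\|_{L^2}^2\le mC(H)^2\gamma^{-1}\|u\|_a^2$ on $V$, and hence $\inf\mu>0$. By \eqref{eq:mu}, the PSM satisfies \eqref{eq:scal} with $K=2/\mu$ and $\varrho=\rho$. It has range $H$, because $u_j^n=u^{n-1}$ unless $\Omega_j$ contains a cube of the support of $f$ or of $u^{n-1}$.

(ii)$\Rightarrow$(iii). We prove \eqref{eq:nec}. Taking $n=0$ in \eqref{eq:scal} and for $f$ the first Stokes eigenfunction gives $\mu_1\ge1/K$. For an edge $e$, let $u_e\in V$ be the solution for the force $f_e=a(b_e,\cdot)$. This force is supported in the cubes of $e$, and $\|f_e\|_{W'}\le C$. Define $\Pi e=\Phi u_e\in Z$. If $z\in Z$, then $Lz\in V$, so that $\sum_ez(e)u_e=Lz$ and $\Pi z=\Phi Lz=z$. Thus $\Pi$ is a projection onto $Z$.

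Let $t=\dist(e,e')$ and $n=\max\{0,\lceil t/H\rceil-1\}$. The $n$-th iterate for $f_e$ vanishes on the cubes of $e'$. The trace theorem and \eqref{eq:scal} give
\[
|\Pi(e',e)|\le CK\varrho^{\,n}\le CK\exp\bigl(-(1-\varrho)t/H\bigr).
\]
Lemma~\ref{lem:pump}(a) with $\kappa=(1-\varrho)/H$ completes the proof of \eqref{eq:nec}.

(iii)$\Rightarrow$(i). We prove \eqref{eq:suf}. Let $u\in V$ and $z=\Phi u$. By Lemmas~\ref{lem:flux} and \ref{lem:cut},
\[
u=\sum_\xi u_\xi+\sum_xLz_x ,
\]
and every term belongs to some $V_j$. Estimate \eqref{eq:cut} with $A=\{x\}$ and the Cauchy--Schwarz inequality give
\[
\sum_x\|Lz_x\|_a^2\le Cw^5\sum_x\sum_{\dist(e,x)\le4w}z(e)^2\le Cw^8\|z\|^2 .
\]
At most $Cw^3$ terms are nonzero on any given cube. Collecting the terms by subdomains, we obtain $u=\sum_ju_j$ with
\[
\sum_j\|u_j\|_a^2\le Cw^{11}\|u\|_{H^1}^2\le Cw^{11}\mu^{-1}\|u\|_a^2 .
\]
Now \eqref{eq:lions} yields \eqref{eq:suf}. It remains to exhibit a decomposition. Since $\Omega$ is Lipschitz, every patch is face-connected and has diameter at most $7$. Hence the balls $B(x,7w)$ form a suitable decomposition, with $H=14w$ and $m\le Cw^3$.
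\end{proof}

Let us apply Theorem~\ref{thm:main} to the three-dimensional analogue of the strip in \cite{CM}. Consider a slab of $\ell\times\ell\times1$ cubes, $\ell\ge2$, with Dirichlet conditions on its lateral faces. If the top or the bottom is open, all cubes have level zero and $w=1$. If both are of Dirichlet type and $o$ is a corner cube, the section at level $\ell-1$ has diameter $2\ell-2$, so $w\ge\ell$. Moreover, $\mu\ge c$ unless both are of Neumann type. In that case a dilated horizontal vortex gives $\mu\le C\ell^{-2}$. The outcome is shown in Table~\ref{tab}: the case with the best bound for the Laplace equation is not scalable for the Stokes equations. By \eqref{eq:nec}, this remains true even if $K$ is allowed to grow polynomially in $\ell$.

\begin{table}[t]
\centering\small
\begin{tabular}{l|c|c|c}
bottom $\backslash$ top&D&R&N\\\hline
Dirichlet&yes&yes&yes\\
Robin&yes&yes&yes\\
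Neumann&yes&yes&no
\end{tabular}\qquad
\begin{tabular}{l|c|c|c}
bottom $\backslash$ top&D&R&N\\\hline
Dirichlet&\textbf{no}&yes&yes\\
Robin&yes&yes&yes\\
Neumann&yes&yes&no
\end{tabular}
\caption{Left: scalability for the Laplace equation on a strip \cite{CM}. Right: existence of a scalable one-level method for the Stokes equations on a slab.}\label{tab}
\end{table}

Opening a face can also destroy scalability. A pipe of $\ell\times1\times1$ cubes with Dirichlet walls and at most one open end has $w=1$. So does every tree of such pipes with at most one open face. With both ends open, the pipe has $w\ge(\ell-1)/3$.

Theorem~\ref{thm:main} lets us choose the subdomain size. For Dirichlet conditions we can also decide scalability for a prescribed decomposition.

\begin{theorem}[Convergence of the PSM for Dirichlet conditions]\label{thm:dir}
Let all faces be of Dirichlet type, and consider any $(H,m)$-decomposition into simply connected subdomains. If $R=\infty$, then $\rho=1$. Otherwise, with constants depending only on $H$ and $m$,
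\begin{equation}\label{eq:dir}
c\mu\lambda\le1-\rho\le C\lambda,\qquad c\mu R^{-8}\le1-\rho\le CR^{-2}\log^2R,\qquad\mu\ge cR^{-2}.
\end{equation}
In particular, the PSM is scalable on a family of such decompositions if and only if $\sup R<\infty$.
\end{theorem}

\begin{proof}
Suppose that $\gamma>0$. Let $z\in Z$ and decompose $Lz=\sum_ju_j$ as in \eqref{eq:lions}. The cycle $\Phi u_j$ lies in the subcomplex of $X$ spanned by the cubes of $\Omega_j$. This subcomplex is simply connected and has one of finitely many shapes. Hence $\Phi u_j$ has a filling $\beta_j$ in it with $\|\beta_j\|\le C\|\Phi u_j\|\le C\|u_j\|_a$. The sum of the $\beta_j$ is a filling of $z$ with squared norm at most $C\gamma^{-1}\|z\|^2$. Since $\gamma\le m$, we obtain $\gamma\le C\lambda$. In particular, $R=\infty$ implies $\gamma=0$.

Conversely, let $R<\infty$ and $u\in V$. Take a filling $\beta$ of $\Phi u$ with $\lambda\|\beta\|^2\le\|\Phi u\|^2$. Lemma~\ref{lem:flux} gives
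\[
u=\sum_\xi u_\xi+\sum_\sigma\beta(\sigma)L\partial\sigma .
\]
Every term belongs to $V$ and is supported in a patch. A bounded number of terms are nonzero on each cube, and their squared energy norms add up to at most $C\lambda^{-1}\|u\|_{H^1}^2$. By \eqref{eq:mu} and \eqref{eq:lions}, $\gamma\ge c\mu\lambda$. This proves the first part of \eqref{eq:dir}, and Theorem~\ref{thm:gap} gives the second.

Finally, consider a ring of cubes forming the boundary of a horizontal lattice square of side $2R+3$. Every filling of this closed path contains a square pierced by the vertical line through its centre. The cubes of such a square are at distance greater than $R$ from the ring. Hence every such ring contains a cube outside $\Omega$. Extend $v\in V$ by zero. The Friedrichs inequality along the ring gives $\int|v|^2\le CR^2\int|\nabla v|^2$, with both integrals taken over the ring. Summing over all lattice translates of the ring gives $\mu\ge cR^{-2}$.
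\end{proof}

The number $\lambda$ also has a meaning in electromagnetism. For a simply connected perfectly conducting cavity $\Omega$, the first positive Maxwell eigenvalue is
\[
\lambda_{\rm M}=\inf\bigl\{\|\curl h\|^2_{L^2}/\|h\|^2_{L^2}:\ 0\ne h\in H(\curl,\Omega),\ h\perp\nabla H^1(\Omega)\bigr\}.
\]
Two-sided geometric bounds for $\lambda_{\rm M}$ are known for convex bodies \cite{Savo}. The next result needs no convexity. In it, $R$ plays the role that the inradius has for the Dirichlet Laplacian on simply connected planar domains \cite{Hay}. The comparison with $\lambda$ follows the usual local-to-global discretization of the Hodge Laplacian; cf.\ \cite{Man} for closed manifolds.

\begin{theorem}[First Maxwell eigenvalue]\label{thm:max}
Let $\Omega$ be a simply connected Lipschitz union of unit cubes as above. Then $c\lambda\le\lambda_{\rm M}\le C\lambda$, and hence $cR^{-8}\le\lambda_{\rm M}\le CR^{-2}\log^2R$, with absolute constants.
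\end{theorem}

\begin{proof}
Since $\Omega$ is Lipschitz, every patch is one of finitely many polyhedra bi-Lipschitz to a ball. Let $\theta_x=(\eta*1_x)/(\eta*1_\Omega)$, where $1_x$ is the indicator function of the cube $x$. These functions form a smooth partition of unity on $\Omega$ with uniformly bounded derivatives. Near any point, the cubes with $\theta_x\neq0$ belong to one patch. On the support of $b_e$, only $\theta_{e^-}$ and $\theta_{e^+}$ are nonzero, and $\int\nabla\theta_{e^\pm}\cdot b_e=\pm1$.

A divergence-free field supported in one cube shows that $\lambda_{\rm M}\le C$. For the upper bound we may therefore assume $\lambda<1$, and choose a cycle $z\neq0$ with $\|\partial^\top z\|^2=\lambda\|z\|^2$. If two cubes $x,y$ intersect, let $z(x,y)=-z(y,x)$ be the sum of $z$ along a simple path from $x$ to $y$ through cubes containing $x\cap y$. Put
\[
h=\sum_{x,y}z(x,y)\,\theta_x\nabla\theta_y .
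\]
The subcomplex spanned by a patch is simply connected. So on each patch there is a function $g$ with $|z(x,y)-g(y)+g(x)|\le C\varepsilon$, where $\varepsilon$ is the norm of $\partial^\top z$ on the squares of the patch. The terms $g(y)-g(x)$ contribute the gradient $\nabla\sum_yg(y)\theta_y$ to $h$. Hence $\|\curl h\|_{L^2}^2\le C\lambda\|z\|^2$. On the other hand, $\int h\cdot Lz=\|z\|^2$ and $Lz\perp\nabla H^1$. So the component of $h$ orthogonal to the gradients has norm at least $c\|z\|$, and $\lambda_{\rm M}\le C\lambda$.

For the lower bound, let $h\in H(\curl,\Omega)$ and $\omega(e)=\int h\cdot b_e$. The field $L\partial\sigma$ is the curl of the mollified normal surface measure of $\sigma$, which has compact support in $\Omega$. Hence $\|\partial^\top\omega\|\le C\|\curl h\|_{L^2}$. Subtracting from $h$ a gradient $\nabla\sum_xg(x)\theta_x$, we may assume $\omega\in Z$, and then $\|\omega\|^2\le C\lambda^{-1}\|\curl h\|_{L^2}^2$.

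Let $\delta_\xi$ be the sum of the norms of $\curl h$ and of $\omega$ on the patch of $\xi$. By the Poincar\'e inequality for the curl on a bi-Lipschitz image of a ball \cite{Pic}, we can write $h=\nabla\psi_\xi+r_\xi$ on this patch, with $\|r_\xi\|_{L^2}\le C\delta_\xi$. The means $\int\psi_\xi\eta_x$ on adjacent cubes differ by $\int\nabla\psi_\xi\cdot b_e=O(\delta_\xi)$. After adding a constant to $\psi_\xi$, all these means are $O(\delta_\xi)$. If $\xi,\xi'$ are corners of a cube $x$, the Poincar\'e inequality now gives $\|\psi_\xi-\psi_{\xi'}\|_{L^2(x)}\le C(\delta_\xi+\delta_{\xi'})$. On $x$ we have
\[
h-\nabla\sum_\xi\varphi_\xi\psi_\xi=\sum_\xi\varphi_\xi r_\xi-\sum_\xi(\psi_\xi-\psi_{\xi'})\nabla\varphi_\xi .
\]
Thus the squared distance of $h$ from $\nabla H^1$ is at most $C\sum_\xi\delta_\xi^2\le C\lambda^{-1}\|\curl h\|_{L^2}^2$.
\end{proof}

\section{Examples}\label{sec:ex}

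For the Dirichlet slab with large $\ell$, the number $\lambda$ is the first Dirichlet eigenvalue of the five-point Laplacian on the $(\ell-1)^2$ squares. Hence $1-\rho$ is of order $\ell^{-2}$, that is, of order $R^{-2}$. One might expect this order on every domain. We show that, on the contrary, neither the logarithm nor the exponent $8$ can be improved.

\begin{theorem}[Sharpness]\label{thm:sharp}
There are two families of simply connected Lipschitz unions of unit cubes, with Dirichlet conditions, $\mu\ge c$ and $R\to\infty$, such that $\lambda\ge cR^{-2}\log^2R$ on the first and $\lambda\le CR^{-8}$ on the second. The same bounds hold for $\lambda_{\rm M}$, and for $1-\rho$ in the setting of Theorem~\ref{thm:dir}.
\end{theorem}

\begin{proof}
The last sentence follows from Theorems~\ref{thm:dir} and \ref{thm:max}. For a subcomplex $S$ of the lattice, let $S^\sharp$ be the union of the cubes centred at the lattice points of the dilated set $2S$. In each $2\times2\times2$ block, these centres are closed under replacing an odd coordinate by the even one. Hence the boundary of $S^\sharp$ is locally a Lipschitz graph. The complex spanned by the cubes of $S^\sharp$ is $2S$, subdivided into unit cells.

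\emph{A corrugated sheet.} Let $\ell=2^k$ and $D=k\ell$. In the horizontal rectangle $[0,2D+1]\times[-D,D]$, raise the pieces
\[
2i-1\le x_1\le2i,\quad(j-1)\ell\le|x_2|\le j\ell\qquad(1\le i\le D,\ 1\le j\le k)
\]
to the height $2^j$, and join neighbouring horizontal pieces by vertical faces. This gives a disc $S$ with $D$ ridges. Let $\Omega$ be the interior of $S^\sharp$, so that $X=2S$. All cubes are close to the boundary, so $\mu\ge c$. The boundary of the disc projects onto the boundary of the dilated rectangle. Its filling must contain a square above the centre, so $R\ge c\ell\log\ell$.

Orient the squares coherently. Then $\|\partial\beta\|^2$ is the sum of the squared differences of $\beta$ over adjacent squares, with $\beta=0$ outside the disc. Each half of a side wall of a ridge is a row of rectangles $Q_1,\dots,Q_k$. Here $Q_j$ has length $2\ell$ and height $2^{j+1}\le2\ell$, and $Q_k$ ends on the boundary of the disc. Let $t_j$ be the norm of $\beta$ on $Q_j$. Let $E_j^2$ be the part of $\|\partial\beta\|^2$ carried by $Q_j\cup Q_{j+1}$, with $Q_{k+1}=\emptyset$. The Poincar\'e constant of this union and the Friedrichs constant of $Q_k$ are at most $C\ell$. Since $|Q_{j+1}|=2|Q_j|$, comparing $\beta$ with its mean on the union gives
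\[
t_j\le2^{-1/2}t_{j+1}+C\ell E_j\quad(j<k),\qquad t_k\le C\ell E_k .
\]
Hence $\sum_jt_j^2\le C\ell^2\sum_jE_j^2$. Every other square is within two steps of a side wall. It follows that $\|\beta\|^2\le C\ell^2\|\partial\beta\|^2$, and so $\lambda\ge c\ell^{-2}\ge cR^{-2}\log^2R$.

\emph{A coil.} Let $\ell$ be a multiple of $4$. To each pair $(i,j)\in\{1,\dots,\ell\}^2$ we associate the ring
\[
\max\{|x_1|,|x_2|\}=r,\quad x_3=h,\qquad\text{where }r=4(\ell+i),\ h=4j .
\]
Divide the pairs into $\ell^2/4$ blocks of size $2\times2$, and number the blocks along a snake path. Walking around the outline of the snake visits every pair once, by steps between neighbouring pairs. The walk passes through the blocks in increasing and then in decreasing order. Hence each of the blocks $2,\dots,\ell^2/8$ contains two pairs whose positions in the walk differ by at least $\ell^2/2$.

We build a wire that follows the rings in this order. It runs counterclockwise along each ring from $(r,2,h)$ to $(r,0,h)$. It then passes to the starting point $(r',2,h')$ of the next ring through $(\bar r,0,\bar h)$ and $(\bar r,2,\bar h)$, where $\bar r=(r+r')/2$ and $\bar h=(h+h')/2$.

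Let $\Omega$ consist of the cubes centred in $[-12\ell-1,12\ell+1]^3$, except those on the wire and those with three even coordinates. The removed set is $S^\sharp$, where $S$ consists of an arc and isolated points. Hence $\Omega$ is Lipschitz and simply connected, and $\mu\ge c$. The cubes with at least two odd coordinates form a connected grid, and every other cube of $\Omega$ is adjacent to this grid. So the diameter of $\Omega$, and therefore $R$, is at most $C\ell$.

Let $z$ be the sum of the equally oriented boundaries of the rectangles
\[
[4\ell-s,8\ell+s]\times\{t\}\times[-s,4\ell+s],\qquad s,t\in(0,2\ell)\text{ odd}.
\]
These are $\ell^2$ disjoint closed paths in $\Omega$, each encircling the cross-section of the coil, and $\|z\|^2\le C\ell^3$. Let $\beta$ be any filling of $z$ in $X$.

Fix one of the blocks above, its two rings $(r,h)$ and $(r',h')$, and an integer $t'$ with $|t'|\le4\ell$. Join $(-r,t',h)$ to $(-r',t',h')$ by a shortest lattice path. This shortcut has at most $8$ edges, and we close it along the wire. The resulting loop winds at least $\ell^2/2$ times around the $x_3$-axis. After a translation by $(\frac12,\frac12,\frac12)$, each of its edges pierces one lattice square, and its linking number with $z$ has modulus at least $\ell^4/2$.

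This linking number is the signed sum of $\beta$ over the pierced squares. A square pierced by the translated wire has a vertex on the wire, so it does not belong to $X$. Hence the squares pierced by the translated shortcut contribute at least $\ell^8/32$ to $\|\beta\|^2$. There are at least $c\ell^3$ shortcuts, and they are pairwise disjoint. Therefore $\|\beta\|^2\ge c\ell^{11}$, and $\lambda\le C\ell^{-8}\le CR^{-8}$. Finally, $R\to\infty$ by Theorem~\ref{thm:gap}.
\end{proof}

\end{document}
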